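# Efficiency Limits of Prediction-Powered Inference with Pretrained Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference (PPI) attains the semiparametric efficiency bound when its predictor is score-calibrated (Lee and Kim, 2026). We determine when such a predictor can be built before the target population is known, and how much is lost when it cannot. A predictor reports $k$ numbers per unit, as a continuous deterministic function of the conditional law of the response, and the analyst may recalibrate them in any way. Efficiency refers to the part of the asymptotic variance caused by missing labels, in the worst case over populations. For smooth, nondegenerate estimating equations, full efficiency is possible if and only if the scores span at most $k$ functions of the response, modulo constants. Among likelihood scores this singles out exponential families, and for Huber regression no finite $k$ suffices. For a quantile, the best efficiency is exactly $\cos^2\{\pi/(2k+2)\}$, attained by imputing $k$ conditional quantiles with explicit levels and weights. For all scores built from one monotone residual, taken together, it is $1-\{\pi^2+o(1)\}/k^2$. For the individual class proportions of a label with at least $k+2$ classes, it is exactly $\lfloor k/2\rfloor/(\lfloor k/2\rfloor+1)$. The impossibility results rest on the topological Radon theorem.

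**MSC subject classifications:** Primary 62G20; secondary 62B05, 62C20.

**Keywords:** Prediction-powered inference, score calibration, semiparametric efficiency theory, fractional imputation.

## 1. Introduction

Prediction-powered inference (PPI) [1] combines a small labeled sample with machine learning predictions for many unlabeled units. The predictions fill in an estimating equation, and the labels correct its bias. Often the predictor is trained once and then used by many analysts, each with a different population and parameter.

Lee and Kim [16] showed that PPI is semiparametrically efficient when the predictor is *score-calibrated*, meaning that the imputed score equals the conditional expectation of the true score. Other work makes the best use of given predictions by recalibrating them [12, 22, 23], or replaces point predictions with predictive distributions [24].

These results leave open whether a pretrained predictor can carry the information that efficiency requires. Score calibration is a condition at the true parameter, which depends on a population that the builder of the predictor has not seen. Recalibration cannot recover what the predictor did not report. In this paper we optimize over the predictor as well as over the analysis that follows it.

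Our contributions have two parts:

- **I. Classification.** We identify the smooth, nondegenerate estimating equations for which a pretrained predictor with $k$ continuous outputs can be efficient in every population.
- **II. Minimax efficiency.** We compute the efficiency that $k$ continuous outputs can guarantee for quantiles, monotone scores and class proportions. The answer is exact for quantiles and proportions, and sharp to within one output for monotone scores.

First (**I**), we prove an analogue of the Pitman–Koopman–Darmois theorem. The original point-imputation form of PPI can be optimal in every population only when the score is affine in one fixed transformation of the response, as in a generalized linear model. If a vector score has rank greater than $k$, continuous predictors guarantee no positive efficiency at all.

Second (**II**), we show that a few well-chosen quantiles recover most of the gain for ordered responses. For quantile regression, one output guarantees efficiency $1/2$, two guarantee $3/4$, and six guarantee $0.95$. No other continuous outputs improve on the guarantee, whatever regular estimator is applied to them.

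The limits concern deterministic predictors fixed before the population is chosen. They hold even if the predictor knows the true conditional law of the response. They do not apply to a predictor retrained for a known target.

Section 2 gives the setup. Section 3 contains the classification and Section 4 the minimax theory. Section 5 treats learned predictors, and Section 6 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1. Setup and notation

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. Labels are observed on a simple random sample $S$ of size $n$, drawn without replacement, with $n/N\to f\in(0,1)$. The covariate $X$ may be an image or a text. Let $Z$ be the part of $X$, possibly empty, that enters the estimating function $U(\theta;z,y)\in\mathbb R^p$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^p$.

A *population with target $\theta_0$* is a law of $(X,Y)$ such that $U_0:=U(\theta_0;Z,Y)$ is square-integrable with mean zero, and $\theta\mapsto \mathbb E\,U(\theta;Z,Y)$ has a nonsingular derivative $-I$ at $\theta_0$. Write $\mu_X$ for the conditional law of $Y$ given $X$, and put $\overline U=\mathbb E(U_0\mid X)$.

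Fix a reference probability law $\nu$ on the response space $\mathcal Y$. Let $\mathcal P$ be the set of laws whose $\nu$-density is bounded away from zero and infinity, with bounds that may depend on the law. Unless stated otherwise, populations satisfy $\mu_X\in\mathcal P$. We write $\mu g=\int g\,d\mu$, and $\preceq$ denotes the Loewner order.

### 2.2. Prediction-powered inference

Given an imputed score $h(X)$, the PPI score at $\theta_0$ is
$$
\frac1N\sum_{i=1}^N h(X_i)+\frac1n\sum_{i\in S}\{U(\theta_0;Z_i,Y_i)-h(X_i)\}.
$$
The original method takes $h(X)=U(\theta_0;Z,m(X))$ for a point predictor $m$. The associated asymptotic variance at scale $\sqrt N$ (see Proposition 5.1) is
$$
\Sigma_f(h)=I^{-1}\{\operatorname{Var}(U_0)+(f^{-1}-1)R(h)\}I^{-\top}, \tag{1}
$$
where
$$
R(h):=\operatorname{Var}(U_0-h)=R^*+\operatorname{Var}(\overline U-h),\qquad R^*:=\mathbb E\operatorname{Var}(U_0\mid X). \tag{2}
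$$
Lee and Kim write an uncentered second moment in place of $R(h)$. The two agree under score calibration, $h=\overline U$. In general the centered form is needed, because constants added to $h$ cancel from the score.

Substituting $R^*$ for $R(h)$ in (1) gives the semiparametric efficiency bound [4, 16, 20]. The term containing $R(h)$ is the price of missing labels, and it dominates when $f$ is small.

### 2.3. Pretrained predictors and guaranteed efficiency

A *$k$-output predictor* is a measurable map $\Gamma$ that reports $M=\Gamma(Z,\mu_X)\in\mathbb R^k$. It is *continuous* if each $\Gamma(z,\cdot)$ is continuous on the convex hull of any finitely many laws in $\mathcal P$.

Conditional moments are continuous in this sense. So is the minimizer of the expectation of any bounded loss that is continuous on a compact set of outputs, provided the minimizer is unique. Some regularity is necessary, since a measurable map can encode a whole law in one real number.

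Suppose an analyst sees $(Z,M)$ for all units and $Y$ on $S$, and does not assume that the predictions are correct. The efficiency bound for these data is (1) with $R(h)$ replaced by
$$
R_\Gamma:=\mathbb E\operatorname{Var}(U_0\mid Z,M).
$$
This bound applies to every regular estimator, including every form of recalibrated PPI. The *efficiency* of $\Gamma$ in a population is the largest $e\in[0,1]$ with $eR_\Gamma\preceq R^*$.

We also consider *$k$-imputation rules*, a form of fractional imputation [14]. Such a rule maps $(z,\mu)$ to values $y_1,\dots,y_k\in\mathcal Y$ and nonnegative weights $w_1,\dots,w_k$ with sum one. No continuity is required. The rule uses
$$
h=\sum_{j=1}^k w_j\,U(\theta_0;Z,y_j),
$$
and its efficiency is the largest $e\in[0,1]$ with $eR(h)\preceq R^*$. The case $k=1$ is the original PPI.

In both cases, the *guaranteed efficiency* is the infimum of the efficiency over populations. For a class of estimating equations, the infimum also runs over the class. By (1), efficiency $e$ implies that the full asymptotic variance is at most $1/e$ times the bound, for every $f$.

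## 3. Semiparametric efficiency theory: when the bound is attainable

**Assumption 1 (Smoothness and nondegeneracy).** For each $z$, the map $\theta\mapsto U(\theta;z,\cdot)$ is differentiable into $L_2(\nu)$. Each $\theta\in\Theta$ is the target of some population $Q$ for which $\operatorname{Var}_Q U(\theta;Z,Y)$ is nonsingular and $U$ is differentiable at $\theta$ in $L_2(Q)$.

Define the *score rank*
$$
r:=\sup_z\ \dim\operatorname{span}\{U_l(\theta;z,\cdot):\theta\in\Theta,\ l\le p\},
$$
where the span is taken in $L_2(\nu)$ modulo constants. Thus $r\le k$ means that, for $\nu$-almost every $y$,
$$
U(\theta;z,y)=b(\theta,z)+\sum_{j=1}^k a_j(\theta,z)\,t_j(z,y), \tag{3}
$$
with real functions $t_j$ that do not depend on $\theta$.

**Theorem 3.1.** *Under Assumption 1, the following are equivalent.*

**(i)** *The score rank is at most $k$.*

**(ii)** *Some continuous $k$-output predictor has guaranteed efficiency one.*

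**(iii)** *There are a $k$-output predictor, continuous or not, and a function $\widetilde U(\theta;z,M)$, locally Lipschitz in $M$, such that $h=\widetilde U(\theta_0;Z,M)$ satisfies $R(h)=R^*$ in every population.*

**Corollary 3.2.** *Let Assumption 1 hold.*

**(i) Point predictors.** *Suppose $\mathcal Y$ is an interval, $\nu$ has full support, and $U$ is locally Lipschitz in $y$. The original PPI attains the bound in every population, for some point predictor $m(Z,\mu_X)$, if and only if (3) holds with $k=1$.*

**(ii) Likelihood scores.** *Suppose $\Theta$ is connected and $U=\partial_\theta\log p_\theta(y\mid z)$, with the derivative taken in $L_2(\nu)$. Then $k$ continuous outputs can guarantee full efficiency if and only if the model has the form*
$$
p_\theta(y\mid z)=p_*(y\mid z)\exp\Big\{\sum_{j=1}^k\eta_j(\theta,z)t_j(z,y)-\Lambda(\theta,z)\Big\}\qquad\nu\text{-a.e.}
$$

**(iii) Robust regression.** *Suppose $\Theta=\mathbb R^p$, $\nu$ has a positive density on $\mathbb R$, and $U=z\,\psi(y-z^\top\theta)$, where $\psi$ is continuous and nonconstant with finite limits at $\pm\infty$. Then no finite number of continuous outputs guarantees full efficiency.*

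Part (iii) includes Huber's score. When too many directions are present at a single parameter value, the failure is complete.

**Theorem 3.3.** *Let Assumption 1 hold, and suppose $\operatorname{Var}_\nu U(\theta;z,Y)$ has rank greater than $k$ for some $(\theta,z)$. Then every continuous $k$-output predictor has guaranteed efficiency zero.*

For joint inference on the mean and variance of a real response, for example, the best guarantee is zero with one output and one with two.

**Relation to previous work.** The Pitman–Koopman–Darmois theorem [15] concerns sufficient summaries of a sample. Corollary 3.2(ii) reaches the same families from summaries of a predictive law, and the working model need not be correct. The number of outputs needed to recover a statistical property is studied as elicitation complexity [9]. Omniprediction [10] uses approximate spans of loss functions to control decision regret. Our criterion is instead the variance of inference after arbitrary recalibration. The use of Borsuk–Ulam type theorems against continuous encoders comes from the theory of nonlinear widths [7].

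## 4. Minimax theory: when the bound is not attainable

In Subsections 4.1 and 4.2, $\mathcal Y$ is an open interval and $\nu$ has a continuous positive density on it. Write $F_X^{-1}$ for the left-continuous quantile function of $\mu_X$. Quantiles are then continuous on $\mathcal P$ in the sense of Subsection 2.3. A rule that imputes $k$ quantiles with fixed levels and weights is therefore also a continuous $k$-output predictor, and it satisfies $R_\Gamma\preceq R(h)$.

### 4.1. Quantiles and quantile regression

Put $\gamma=\pi/(2k+2)$ and consider the rule
$$
y_j=F_X^{-1}(\sin^2 j\gamma),\qquad w_j=\tan\gamma\,\sin(2j\gamma),\qquad j=1,\dots,k. \tag{4}
$$

**Theorem 4.1.** *Let $\mathcal Y$ and $\nu$ be as above.*

**(i) Attainability.** *For every score of the form $U=a(\theta,z)[\tau-\mathbf 1\{y\le t(\theta,z)\}]$, rule (4) has efficiency at least*
$$
\cos^2\frac{\pi}{2k+2}
$$
*in every population, with no restriction on $\mu_X$.*

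**(ii) Optimality.** *Fix $\tau\in(0,1)$ and let $U=\tau-\mathbf 1\{y\le\theta\}$. No continuous $k$-output predictor, and no $k$-imputation rule, has a larger guaranteed efficiency.*

The rule does not depend on $\tau$. For $k=1$ it imputes the conditional median, whichever quantile is the target. For $k=2$ it imputes the two quartiles with equal weights.

### 4.2. All monotone scores

Call $U$ *monotone* if
$$
U(\theta;z,y)=a(\theta,z)\,\psi(\theta,z,y)+b(\theta,z),
$$
where $\psi$ is real-valued and monotone in $y$. This class contains the scores of generalized linear models and of quantile, expectile and Huber regression.

Let $H(s,t)=2st/(s+t)$, with $H(0,0)=0$, and define
$$
e_k:=\max\Big\{\sum_{j=1}^kH(\Delta_{j-1},\Delta_j):\ \Delta_0,\dots,\Delta_k\ge0,\ \sum_{j=0}^k\Delta_j=1\Big\}. \tag{5}
$$
This concave program has a positive maximizer with $\Delta_j=\Delta_{k-j}$, as shown in the Appendix. Using it, set
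$$
y_j=F_X^{-1}(\Delta_0+\dots+\Delta_{j-1}),\qquad w_j=H(\Delta_{j-1},\Delta_j)/e_k. \tag{6}
$$

**Theorem 4.2.** *Let $\mathcal Y$ and $\nu$ be as above, and consider the class of all monotone scores.*

**(i) Attainability.** *Rule (6) has efficiency at least $e_k$ for every score in the class and every population, with no restriction on $\mu_X$.*

**(ii) Optimality among imputation rules.** *No $k$-imputation rule guarantees more than $e_k$ for the class.*

**(iii) Optimality among predictors.** *No continuous $k$-output predictor guarantees more than $e_{k+1}$ for the class.*

**(iv) Sharp rate.** *We have $1-e_k\le\pi^2/(k+2)^2$, and $k^2(1-e_k)\to\pi^2$.*

Thus plain PPI with $k+1$ imputed quantiles guarantees at least as much as any $k$ continuous outputs followed by optimal recalibration. The scores may be unbounded, since only their second moments are used.

### 4.3. Class proportions

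For unordered responses the loss has order $1/k$.

**Theorem 4.3.** *Let $\nu$ be uniform on $\mathcal Y=\{1,\dots,L\}$, where $L\ge k+2$, and put $s=\lfloor k/2\rfloor$. For the class of scalar scores $\mathbf 1\{y=c\}-\theta$, $c\in\mathcal Y$, the largest guaranteed efficiency of a continuous $k$-output predictor is $s/(s+1)$.*

Table 1 collects the constants. Its last row averages the score over $k$ independent draws from $\mu_X$. That gives $R(h)=(1+1/k)R^*$, the factor familiar from multiple imputation [21]. For quantile regression, efficiency $0.99$ requires 99 independent draws, whereas rule (4) needs 15 quantiles.

*Table 1. Guaranteed efficiency with $k$ outputs or imputations.*

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ | Loss for large $k$ |
|---|---|---|---|---|---|
| Quantiles, rule (4) | 0.500 | 0.750 | 0.854 | 0.905 | $\pi^2/(4k^2)$ |
| Monotone scores, rule (6) | 0.500 | 0.686 | 0.781 | 0.838 | $\pi^2/k^2$ |
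| Class proportions, continuous outputs | 0 | 0.500 | 0.500 | 0.667 | $2/k$ |
| Any score, independent draws | 0.500 | 0.667 | 0.750 | 0.800 | $1/k$ |

**Relation to previous work.** For $k=1$, the guarantees in Theorems 4.1 and 4.2 reduce to the mean–median inequality [11]. For indicators this is the factor of two familiar from Cover and Hart [6]. Imputation by quantile regression appears in [5], and arcsine spacing of quantiles is used in data sketching [8]. Kiefer [13] found optimal quadrature rules for bounded monotone functions under absolute error, whereas our error is relative to the variance. Our proofs use Moriguti's convex-minorant device [19] and a form of the Misra–Gries summary [18]. To our knowledge, the minimax efficiencies for general $k$, and their validity against arbitrary recalibration, are new.

## 5. Asymptotic theory: a learned prediction rule

In practice the conditional quantiles are estimated, and quantile scores are not smooth. The following standard cross-fitting argument (compare [16, 25]) shows that (1) still applies.

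Split $S$, independently of the data, into a fixed number of folds $S_l$. Build $\widehat h_l$ from the labeled data outside $S_l$. Let $P_u$, $P_{S_l}$ and $P_n$ denote averages over the unlabeled units, the fold and $S$. Given a labeled-only estimator $\widetilde\theta$, put
$$
\widehat\theta=\widetilde\theta+\Big(1-\frac nN\Big)\widehat I^{-1}\sum_l\frac{|S_l|}{n}\,(P_u-P_{S_l})\widehat h_l .
$$

**Proposition 5.1.** *Suppose that $\widetilde\theta-\theta_0=I^{-1}P_nU_0+o_p(n^{-1/2})$ and $\widehat I\to_p I$. Suppose also that $\|\widehat h_l-h\|_{L_2(P_X)}\to_p0$ for every $l$, for some $h\in L_2(P_X)$. Then*
$$
\sqrt N(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N\big(0,\Sigma_f(h)\big).
$$

For rules (4) and (6), one obtains $\widehat h_l$ by inserting fitted quantiles and an out-of-fold pilot estimate of $\theta_0$. No convergence rate is required.

## 6. Conclusion

For smooth, nondegenerate estimating equations, a continuous pretrained predictor can make PPI optimal in every population exactly when it has at least as many outputs as the score rank. Outside that case the loss can still be computed. For quantiles and monotone scores it falls quadratically in the number of outputs, and conditional quantiles achieve the best leading constant.

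Two questions remain. For continuous predictors and the whole monotone class, we have located the optimum only between $e_k$ and $e_{k+1}$. Our impossibility results also do not cover randomized predictors, such as stratified draws from a generative model.

## Appendix A. Proofs of the theoretical results

### A.1. Preliminaries

We use the topological Radon theorem ([3]; see also [17, Theorem 5.1.2]): *for every continuous map from the simplex of probability vectors on $k+2$ points into $\mathbb R^k$, there are two vectors with disjoint supports and the same image.*

Two laws *collide* if $\Gamma(z,\cdot)$ takes the same value at both. A *type* is an atom of $X$.

**Lemma A.1 (Collisions).** *Let $\Gamma$ be a continuous $k$-output predictor, fix $z$, and let $A_0,\dots,A_{k+1}$ be disjoint sets of positive $\nu$-measure. Put*
$$
\mu_{\alpha,\varepsilon}=(1-\varepsilon)\sum_i\alpha_i\,\nu(\cdot\mid A_i)+\varepsilon\nu .
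$$
*Along some sequence $\varepsilon\downarrow0$ there are probability vectors $\alpha^\varepsilon\to\alpha$ and $\beta^\varepsilon\to\beta$ such that $\mu_{\alpha^\varepsilon,\varepsilon}$ and $\mu_{\beta^\varepsilon,\varepsilon}$ collide, and $\alpha_i\beta_i=0$ for all $i$.*

*Proof.* For $\varepsilon>0$ these laws belong to $\mathcal P$. Apply the Radon theorem to $\alpha\mapsto\Gamma(z,\mu_{\alpha,\varepsilon})$ and pass to a convergent subsequence. ∎

The densities in Lemma A.1 converge uniformly. Hence the means and variances of any function in $L_2(\nu)$ converge as well.

Suppose an event $E$ of probability $\rho$ consists of two types with the same $z$ and colliding laws. Then $\mathbb E(U_0\mid Z,M)$ is constant on $E$, so
$$
R_\Gamma\succeq\rho\operatorname{Var}(U_0\mid E),\qquad R_\Gamma-R^*\succeq\rho\operatorname{Var}(\overline U\mid E). \tag{7}
$$

**Lemma A.2 (Planting two types).** *Let Assumption 1 hold, and fix $\theta$, $z$ and $\mu,\mu'\in\mathcal P$. There is $\rho>0$ with the following property. For every $\eta>0$, some population with target $\theta$ has types $(z,\mu)$ and $(z,\mu')$ of mass $\rho/2$ each, while its other units contribute at most $\eta$ to $\operatorname{tr}R^*$.*

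*Proof.* Take $Q$ from Assumption 1 and write $U_0=U(\theta;Z,Y)$. Let $Q'$ be the equal mixture of the two types, placed at new covariate values. Let $D$ be $U_0/(1+\|U_0\|)$ minus its $Q$-mean. The matrix
$$
\mathbb E_Q(U_0D^\top)=\mathbb E_Q\{U_0U_0^\top/(1+\|U_0\|)\}
$$
is positive definite, so we may choose $a$ with $\mathbb E_Q(U_0D^\top)a=\mathbb E_{Q'}U_0$. The measure
$$
(1-\rho-\rho\,a^\top D)\,Q+\rho\,Q'
$$
has mass one and gives $U_0$ mean zero. For small $\rho$ the factor multiplying $Q$ lies in $[1/2,2]$, so the conditional laws stay in $\mathcal P$. The Jacobian differs from that of $Q$ by $O(\rho)$ and is therefore nonsingular.

Next choose a finite partition of $\mathbb R^p$ whose cell means approximate $U_0$ closely in mean square. On the first component, append to $X$ a label that equals the cell of $U_0$ with probability $1-\varepsilon$ and is uniform over the cells otherwise. This preserves the law of $(Z,Y)$. It multiplies each conditional density by a factor bounded away from zero and infinity. With a fine enough partition, and then a small enough $\varepsilon$, this component contributes at most $\eta$. ∎

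### A.2. Proofs for Section 3

*Proof of Theorem 3.1.*

**Step 1 – Sufficiency.** Suppose $r\le k$. Apply Gram–Schmidt to the constant function and the coordinates of $U$ along a countable dense set of parameters. This gives (3) with $t_j$ measurable in $z$. The predictor $M_j=\mu_X\,t_j(Z,\cdot)$ is continuous, and $\overline U=b(\theta_0,Z)+\sum_ja_j(\theta_0,Z)M_j$. Thus (ii) and (iii) hold.

**Step 2 – A set with interior.** Suppose $r>k$. For some $z$ there are coordinates $\psi_1,\dots,\psi_{k+1}$ of $U(\theta;z,\cdot)$, possibly at different values of $\theta$, that are linearly independent modulo constants. Put $T(\mu)=(\mu\psi_1,\dots,\mu\psi_{k+1})$.

A function with mean zero under every law in $\mathcal P$ vanishes $\nu$-almost everywhere. The convex set $T(\mathcal P)$ therefore lies in no hyperplane, so it has nonempty interior in $\mathbb R^{k+1}$.

**Step 3 – Failure of (ii).** Choose $k+2$ laws in $\mathcal P$ whose images under $T$ are affinely independent. By the Radon theorem, two mixtures $\mu,\mu'$ with different mixing weights collide. They satisfy $\mu\psi_l\ne\mu'\psi_l$ for some $l$. Plant them at the parameter value belonging to $\psi_l$. Then (7) gives $R_\Gamma\ne R^*$.

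**Step 4 – Failure of (iii).** If (iii) holds, then $h-\overline U$ is constant in every population, by (2). Planting arbitrary pairs shows that $\widetilde U(\theta;z,\Gamma(z,\mu))-\mu U(\theta;z,\cdot)$ does not depend on $\mu$. Hence $T(\mathcal P)$ lies in a locally Lipschitz image of a subset of $\mathbb R^k$. Such an image is Lebesgue-null in $\mathbb R^{k+1}$, which contradicts Step 2. ∎

*Proof of Corollary 3.2.* (i) Necessity is Step 4 with $\widetilde U=U$. Conversely, the function $t_1$ from Step 1 is continuous in $y$, so (3) holds everywhere. The intermediate value theorem gives $m$ with $t_1(z,m)=\mu\,t_1(z,\cdot)$. A measurable choice of this $m$ is score-calibrated for all $\theta$ at once.

(ii) Fix $\theta_*$. Since $\Theta$ is open and connected, $\log p_\theta-\log p_{\theta_*}$ lies in a given finite-dimensional subspace of $L_2(\nu)$ for all $\theta$ if and only if its derivatives do. Apply this to $\operatorname{span}\{1,t_1,\dots,t_k\}$.

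(iii) If $r<\infty$, the translates of $\psi$ span a finite-dimensional space. A continuous function with this property is a finite sum of polynomials times complex exponentials [2]. If it is bounded on $\mathbb R$, it is a trigonometric polynomial and hence almost periodic. If it also has a limit at infinity, it is constant, a contradiction. ∎

*Proof of Theorem 3.3.* Under $\nu$, the support of $U_0=U(\theta;z,Y)$ contains affinely independent points $v_0,\dots,v_{k+1}$. For small $\eta$, apply Lemma A.1 to $A_i=\{\|U_0-v_i\|<\eta\}$. Choose $(c,c_0)$ with $c^\top v_i+c_0=\mathbf 1\{\alpha_i>0\}$. There are finitely many support patterns, so $\|c\|$ can be bounded independently of $\eta$.

For small $\varepsilon$, the variable $c^\top U_0$ has variance $O(\eta^2)$ under each of the two colliding laws, and its two means differ by at least $1/2$. Plant these laws, with the other units contributing at most $\rho\eta^2$. Then $c^\top R^*c=O(\rho\eta^2)$, while (7) gives $c^\top R_\Gamma c\ge\rho/16$. Let $\eta\to0$. ∎

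### A.3. Quantiles

In the impossibility proofs below, $Z$ is constant and $F$ is the distribution function of $\nu$.

**Lemma A.3 (Two Bernoulli types).** *Let $a\ne b$ lie in $[0,\pi/2]$. Mix Bernoulli laws with means $\sin^2a$ and $\sin^2b$, using weights $\lambda$ and $1-\lambda$. The infimum over $\lambda\in(0,1)$ of the ratio of the within-type variance to the total variance is $\cos^2(a-b)$.*

*Proof.* Let $\sigma_a,\sigma_b$ be the standard deviations and $d$ the difference of the means. The ratio is $V/(V+d^2)$, where $V=\sigma_a^2/(1-\lambda)+\sigma_b^2/\lambda$ has infimum $(\sigma_a+\sigma_b)^2$. Now use
$$
\sigma_a+\sigma_b=\sin(a+b)\cos(a-b),\qquad d=\sin(a+b)\sin(a-b).\qquad∎
$$

**Lemma A.4 (Imputation error cannot be centered away).** *Let $g$ be a nonconstant monotone step function on $\mathcal Y$ with finitely many jumps. Suppose a $k$-imputation rule assigns $(y_j,w_j)$ to $\nu$. Put $d=\sum_jw_jg(y_j)-\nu g$ and $\sigma^2=\operatorname{Var}_\nu g$. For $U=g(y)-\theta$, the guaranteed efficiency of the rule is at most $\sigma^2/(\sigma^2+d^2)$. If $g=\mathbf 1\{y\le t\}$, the same bound holds for the $\tau$-quantile, for every $\tau\in(0,1)$.*

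*Proof.* Choose compact intervals $A_-$ and $A_+$ of positive length, interior to the sets where $g$ is smallest and largest. Put $\nu_\pm=(1-\varepsilon)\nu(\cdot\mid A_\pm)+\varepsilon\nu$. Form a population with three types, having laws $\nu,\nu_-,\nu_+$ and masses $\rho,\rho_-,\rho_+$.

For $U=g-\theta$, take $\rho_\pm=(1-\rho)/2$. For the quantile, choose $\rho_\pm$ so that $\mathbb P(Y\le t)=\tau$. The density of $Y$ is continuous and positive near $t$, so $t$ is then the target. In both cases $\rho_\pm\ge\kappa$ for a fixed $\kappa>0$, once $\rho$ and $\varepsilon$ are small.

The imputed value $\widehat g(X)$ lies between $\min g$ and $\max g$. The conditional mean of $g(Y)-\widehat g(X)$ is therefore at most $C\varepsilon$ for the type with law $\nu_-$, and at least $-C\varepsilon$ for the type with law $\nu_+$. Consequently
$$
R(h)\ge\min_c\big[\rho\{\sigma^2+(d+c)^2\}+\kappa(|c|-C\varepsilon)_+^2\big]
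\ge\rho\sigma^2+\frac{\rho\kappa}{\rho+\kappa}(|d|-C\varepsilon)_+^2 .
$$
Also $R^*=\rho\sigma^2+O(\varepsilon)$. Let $\varepsilon\to0$ and then $\rho\to0$. ∎

*Proof of Theorem 4.1.*

**Step 1 – Attainability.** Put $u_j=\sin^2j\gamma$ for $0\le j\le k+1$, and
$$
c_j=\frac{\sin(j\gamma)\sin\{(j+1)\gamma\}}{\cos\gamma},\qquad 0\le j\le k .
$$
Then $c_0=0$ and $c_k=1$. The addition formulas give
$$
c_j-u_j=\tan\gamma\sqrt{u_j(1-u_j)},\qquad u_{j+1}-c_j=\tan\gamma\sqrt{u_{j+1}(1-u_{j+1})}. \tag{8}
$$
In particular $w_j=c_j-c_{j-1}$, so the weights sum to one.

Let $u=F_X(t)$. The imputed probability $\sum_iw_i\mathbf 1\{y_i\le t\}$ equals $c_j$ when $u\in[u_j,u_{j+1})$, and equals $c_k$ when $u=1$. The function $(u-c_j)^2-u(1-u)\tan^2\gamma$ is convex in $u$. By (8) it vanishes at $u_j$ and $u_{j+1}$, so it is nonpositive between them. Therefore
$$
(h-\overline U)(h-\overline U)^\top\preceq\tan^2\gamma\ \operatorname{Var}(U_0\mid X),
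$$
and (2) gives $R(h)\preceq R^*/\cos^2\gamma$.

**Step 2 – Continuous predictors.** Apply Lemma A.1 to disjoint compact intervals $A_0<\dots<A_{k+1}$. Define
$$
a_i=\arcsin\sqrt{\alpha_0+\dots+\alpha_i},\qquad b_i=\arcsin\sqrt{\beta_0+\dots+\beta_i},\qquad d_i=a_i-b_i,
$$
with $a_{-1}=b_{-1}=0$. Both sequences rise from $0$ to $\pi/2$, and at each index at most one of them moves. Hence
$$
\pi=\sum_{i=0}^{k+1}|d_i-d_{i-1}|\le2\sum_{i=0}^k|d_i| ,
$$
so $|d_i|\ge\gamma$ for some $i\le k$. Pick $t$ strictly between $A_i$ and $A_{i+1}$.

Give the colliding laws masses $\rho\lambda$ and $\rho(1-\lambda)$, with $\rho$ small and fixed. Add the types $\nu_\pm$ from the proof of Lemma A.4, with masses chosen so that $\mathbb P(Y\le t)=\tau$. The target is then $t$.

As $\varepsilon\to0$, $R^*$ tends to $\rho$ times the within-type variance in Lemma A.3, with angles $a_i$ and $b_i$. By (7), $\liminf R_\Gamma$ is at least $\rho$ times the total variance there. Taking the infimum over $\lambda$ bounds the guaranteed efficiency by $\cos^2d_i\le\cos^2\gamma$.

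**Step 3 – Imputation rules.** Let a rule have guaranteed efficiency $e$. The values it assigns to $\nu$ cut $\mathcal Y$ into at most $k+1$ open intervals. On one of them, $\arcsin\sqrt F$ has a range of length at least $\gamma$, and the imputed distribution function is a constant $c$. For every $t$ in this interval, Lemma A.4 gives
$$
e\,\mathbb E_\nu(\mathbf 1\{Y\le t\}-c)^2\le F(t)\{1-F(t)\}.
$$
Average this inequality over two such points with angles $a\ne b$, using weights $\lambda$ and $1-\lambda$. A second moment about $c$ is at least the variance, so Lemma A.3 yields $e\le\cos^2(a-b)$. Let the two points tend to the ends of the interval. ∎

### A.4. Monotone scores

For a positive probability vector $(\Delta_0,\dots,\Delta_k)$, set $\Delta_{-1}=\Delta_{k+1}=0$. Since $(s-t)^2/(s+t)=s+t-2H(s,t)$, we have
$$
\sum_{j=0}^{k+1}\frac{(\Delta_j-\Delta_{j-1})^2}{\Delta_j+\Delta_{j-1}}=2-2\sum_{j=1}^kH(\Delta_{j-1},\Delta_j). \tag{9}
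$$
Thus $e_k\le1$. Appending a zero coordinate shows that $e_k$ is nondecreasing in $k$.

The objective in (5) is concave and invariant under reversal, so it has a symmetric maximizer. Suppose a zero coordinate of a maximizer were adjacent to a positive one. Moving a fraction $t$ of all the mass to that coordinate would raise the objective by at least $(2-e_k)t+o(t)$. Hence maximizers are positive, and (9) gives $e_k<1$.

A *staircase* is a path from $(0,0)$ to $(1,1)$ whose segments go alternately right and up.

**Lemma A.5 (Greedy staircase).** *Let $C$ be the convex hull of a staircase with $J$ segments. Start at $(0,0)$ in the direction of its first segment, move as far as $C$ allows, change direction, and repeat. The resulting path is a staircase with at most $J$ segments.*

*Proof.* Let $s_i$ and $p_i$ be the positions of the original and greedy paths after $i$ moves. We show by induction that $p_i\ge s_i$ in both coordinates.

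Suppose the next move is to the right. The segment joining $s_{i+1}$ to $(1,1)$ lies in $C$. It contains a point at the height of $p_i$ whose first coordinate is at least that of $s_{i+1}$. The greedy move ends at the rightmost point of $C$ at this height, so $p_{i+1}\ge s_{i+1}$. Upward moves are symmetric.

Hence $p_J=(1,1)$. The first move has positive length. A later move of length zero before arrival would leave the path stuck, because the preceding move was maximal. So no such move occurs. ∎

We also use a consequence of the Cauchy–Schwarz inequality. If a piecewise linear function $A$ has increments $v_j$ over intervals of lengths $\ell_j$ with disjoint interiors, then
$$
\int(A')^2\ge\sum_jv_j^2/\ell_j. \tag{10}
$$

*Proof of Theorem 4.2.*

**Step 1 – Attainability.** Put $u_j=\Delta_0+\dots+\Delta_{j-1}$. By the symmetry of $\Delta$, the sums $\sum_jw_j^2/\Delta_j$ and $\sum_jw_j^2/\Delta_{j-1}$ are equal. Their average is $\sum_jw_j^2/H(\Delta_{j-1},\Delta_j)=1/e_k$.

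Fix $X$ and let $g=\psi(\theta_0,Z,F_X^{-1}(\cdot))$. We may assume that $g$ is nondecreasing and square-integrable on $(0,1)$. Let $q$ be the density equal to $w_j/\Delta_j$ on $(u_j,u_{j+1})$ for $1\le j\le k$, and zero elsewhere. Monotonicity and Cauchy–Schwarz give
$$
\sum_jw_jg(u_j)-\int g\ \le\ \int g\,(q-1)\ \le\ \{\operatorname{Var}(g)\,(e_k^{-1}-1)\}^{1/2}.
$$
The density equal to $w_j/\Delta_{j-1}$ on $(u_{j-1},u_j)$ gives the matching lower bound. Thus
$$
(h-\overline U)(h-\overline U)^\top\preceq(e_k^{-1}-1)\operatorname{Var}(U_0\mid X),
$$
and (2) proves (i).

**Step 2 – Imputation rules.** Let the rule assign $(y_j,w_j)$ to $\nu$, and put $G(u)=\sum_jw_j\mathbf 1\{F(y_j)\le u\}$. The completed graph of $G$ is a staircase with at most $k$ upward segments. It begins and ends horizontally.

Let $A$ and $B$ be the upper and lower boundaries of its convex hull. Both are nondecreasing and piecewise linear, and both join $(0,0)$ to $(1,1)$. We have $A(u)=G(u)$ at the kinks of $A$, and $B(u)=G(u-)$ at the kinks of $B$.

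Take $g=A'\circ F$, using the left derivative. This is a nonconstant monotone step function with $\nu g=1$. Summing over the linear pieces of $A$ gives
$$
\sum_jw_jg(y_j)=\int A'\,dG=\int(A')^2 .
$$
In Lemma A.4 we therefore have $d=\sigma^2=\int(A')^2-1$. So the guaranteed efficiency is at most $1/\int(A')^2$. The right derivative of $B$ gives the bound $1/\int(B')^2$ in the same way.

The greedy staircase also begins and ends horizontally. Let its upward segments have lengths $v_1,\dots,v_K$, where $K\le k$, and let its horizontal segments have lengths $\ell_0,\dots,\ell_K$. Its upward moves end on $A$ and its horizontal moves end on $B$. By (10), Cauchy–Schwarz and $\sum_jv_j=1$,
$$
\frac12\int\{(A')^2+(B')^2\}\ \ge\ \sum_{j=1}^K\frac{v_j^2}{2}\Big(\frac1{\ell_{j-1}}+\frac1{\ell_j}\Big)\ \ge\ \frac1{\sum_{j=1}^KH(\ell_{j-1},\ell_j)}\ \ge\ \frac1{e_k}.
$$
This proves (ii).

**Step 3 – Continuous predictors.** Apply Lemma A.1 to disjoint compact intervals $A_0<\dots<A_{k+1}$. Since $\alpha_i\beta_i=0$, the path with increments $(\alpha_i,\beta_i)$ is a staircase with at most $k+2$ segments.

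Change coordinates by $(x,y)\mapsto((x+y)/2,(y-x)/2)$. The path becomes the graph of a function $G$ on $[0,1]$ with slopes $\pm1$ and $G(0)=G(1)=0$. Its $i$th piece has horizontal length $(\alpha_i+\beta_i)/2$. The upper and lower boundaries $A$ and $B$ of its convex hull are 1-Lipschitz and agree with $G$ at their kinks.

The derivative $A'$ is monotone and is constant on each piece. Let $g$ be a monotone step function on $\mathcal Y$ that takes this constant value on $A_i$ whenever $\alpha_i+\beta_i>0$. Under the equal mixture of the two limiting laws, $g$ has mean $\int A'=0$ and variance $\int(A')^2$. Its means under the two laws are $\mp\int A'G'=\mp\int(A')^2$. If $A$ is not identically zero, the between-type share of the variance is therefore $\int(A')^2$.

Use $U=g(y)-\theta$ and the equal mixture of the colliding laws, and let $\varepsilon\to0$. The guaranteed efficiency is at most $1-\int(A')^2$, a bound that is trivial when $A\equiv0$. The same holds with $B$ in place of $A$.

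In the new coordinates, let the segments of the greedy staircase have horizontal lengths $\ell_0,\dots,\ell_K$, where $K\le k+1$ and $\sum_j\ell_j=1$. Since $A$ and $B$ are 1-Lipschitz, moves of slope $+1$ end on $A$ and moves of slope $-1$ end on $B$. The two endpoints lie on both boundaries.

Put $\ell_{-1}=\ell_{K+1}=0$. For $0\le j\le K+1$, segments $j-1$ and $j$ together span a chord with horizontal length $\ell_j+\ell_{j-1}$ and increment $\pm(\ell_j-\ell_{j-1})$. The chords with even $j$ partition one boundary, and those with odd $j$ partition the other. By (10) and (9),
$$
\int\{(A')^2+(B')^2\}\ge\sum_{j=0}^{K+1}\frac{(\ell_j-\ell_{j-1})^2}{\ell_j+\ell_{j-1}}\ge2(1-e_{k+1}).
$$
This proves (iii).

**Step 4 – Upper bound on $1-e_k$.** Take $\Delta_j\propto\sin^2\{(j+1)\pi/(k+2)\}$ and use $(s-t)^2/(s+t)\le2(\sqrt s-\sqrt t)^2$ in (9). This gives
$$
1-e_k\le\sum_{j=0}^{k+1}(\sqrt{\Delta_j}-\sqrt{\Delta_{j-1}})^2=2-2\cos\frac\pi{k+2}\le\frac{\pi^2}{(k+2)^2}.
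$$

**Step 5 – Lower bound on $1-e_k$.** For every real $\xi$,
$$
H(s,t)\le\tfrac12\{(1+\xi)^2s+(1-\xi)^2t\}. \tag{11}
$$
Put $c=k^{2/3}$ and $\varphi=\pi/(k+1+2c)$, and define $\xi_j=\tan\varphi\,\cot\{(j+c)\varphi\}$ for $0\le j\le k+1$. Then $|\xi_j|\le\tan\varphi/\tan(c\varphi)\le1/c$. The subtraction formula for the cotangent gives
$$
D_j:=\xi_j-\xi_{j+1}=\tan^2\varphi+\xi_j\xi_{j+1}.
$$
Apply (11) with $\xi=\xi_j$ to the $j$th term of (5). The resulting coefficient of $\Delta_j$ is at most
$$
\tfrac12\{(1-\xi_j)^2+(1+\xi_{j+1})^2\}=1-\tan^2\varphi+\tfrac12D_j^2 .
$$
Hence
$$
1-e_k\ge\tan^2\varphi-\tfrac12(\tan^2\varphi+c^{-2})^2=\{\pi^2+o(1)\}/k^2 .
$$
Together with Step 4, this proves (iv). ∎

### A.5. Class proportions

*Proof of Theorem 4.3.* Apply Lemma A.1 to $k+2$ singletons. One of $\alpha,\beta$ has at most $s+1$ positive entries. Some class therefore has probability $q\ge1/(s+1)$ under one limiting law and probability zero under the other. Lemma A.3 bounds the guaranteed efficiency by $1-q\le s/(s+1)$.

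For attainability we may assume $s\ge1$. Let $t$ be the $(s+1)$th largest of the conditional class probabilities $q_c$, and put $\widehat q_c=(q_c-t)_+$. The vector $\widehat q$ is continuous in $q$ and has at most $s$ nonzero entries. Report the $2s\le k$ numbers $\sum_c\widehat q_c\,c^j$, $0\le j<2s$. They determine $\widehat q$, because any $2s$ columns of this Vandermonde matrix are linearly independent.

Use $h=\widehat q_c-\theta_0$, whose error has size $d=\min(q_c,t)$. At least $s$ other classes have probability at least $t$, so $1-q_c\ge st\ge sd$. Also $q_c\ge d$. Thus $d^2\le q_c(1-q_c)/s$, and (2) gives $R_\Gamma\le R(h)\le(1+1/s)R^*$. ∎

### A.6. Learned prediction rules

*Proof of Proposition 5.1.* Given $S$, the folds and the labeled data outside $S_l$, the covariates in $S_l$ and the unlabeled covariates are i.i.d. By the conditional Chebyshev inequality, replacing $\widehat h_l$ with $h$ changes $\widehat\theta$ by $o_p(n^{-1/2})$. Since $(P_u-P_n)h=O_p(n^{-1/2})$,
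$$
\widehat\theta-\theta_0=I^{-1}\{P_nU_0+(1-f)(P_u-P_n)h\}+o_p(n^{-1/2}).
$$
The labeled and unlabeled averages are independent. By the central limit theorem, $\sqrt N$ times the expression in braces is asymptotically normal with mean zero and variance
$$
f^{-1}\operatorname{Var}\{U_0-(1-f)h\}+(1-f)\operatorname{Var}(h)=\operatorname{Var}(U_0)+(f^{-1}-1)R(h).\qquad∎
$$

## References

[1] Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. and Zrnic, T. (2023). Prediction-powered inference. *Science* **382** 669–674.

[2] Anselone, P. M. and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* **15** 747–752.

[3] Bajmóczy, E. G. and Bárány, I. (1979). On a common generalization of Borsuk's and Radon's theorem. *Acta Math. Acad. Sci. Hungar.* **34** 347–350.

[4] Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Ann. Statist.* **36** 808–843.

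[5] Chen, S. and Yu, C. L. (2016). Parameter estimation through semiparametric quantile regression imputation. *Electron. J. Stat.* **10** 3621–3647.

[6] Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

[7] DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* **63** 469–478.

[8] Dunning, T. and Ertl, O. (2019). Computing extremely accurate quantiles using t-digests. arXiv:1902.04023.

[9] Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* **108** 857–879.

[10] Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A. and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. *Conference on Learning Theory*.

[11] Hotelling, H. and Solomons, L. M. (1932). The limits of a measure of skewness. *Ann. Math. Statist.* **3** 141–142.

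[12] Ji, W., Lei, L. and Zrnic, T. (2025). Predictions as surrogates: Revisiting surrogate outcomes in the age of AI. arXiv:2501.09731.

[13] Kiefer, J. (1957). Optimum sequential search and approximation methods under minimum regularity assumptions. *J. Soc. Indust. Appl. Math.* **5** 105–136.

[14] Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. *Biometrika* **98** 119–132.

[15] Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Trans. Amer. Math. Soc.* **39** 399–409.

[16] Lee, S. Y. and Kim, J. K. (2026). Statistical optimality of prediction-powered inference. arXiv:2606.08730.

[17] Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem.* Springer.

[18] Misra, J. and Gries, D. (1982). Finding repeated elements. *Sci. Comput. Program.* **2** 143–152.

[19] Moriguti, S. (1953). A modification of Schwarz's inequality with applications to distributions. *Ann. Math. Statist.* **24** 107–113.

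[20] Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* **89** 846–866.

[21] Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys.* Wiley.

[22] van der Laan, L. and van der Laan, M. (2026). Calibeating prediction-powered inference. arXiv:2604.21260.

[23] Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

[24] Zhang, M., Zhang, J. and He, X. (2026). Beyond point predictions: Distribution-informed prediction-powered inference. arXiv:2609.32006.

[25] Zrnic, T. and Candès, E. J. (2024). Cross-prediction-powered inference. *Proc. Natl. Acad. Sci. USA* **121** e2322083121.
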